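# Stochastic Top-$K$ Subset Bandits with Linear Space, Non-Linear Feedback and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly selects $K$ of $N$ arms and sees one number, an unknown non-linear function of the selected arms' rewards. Agarwal, Aggarwal, Quinn and Umrawal obtained regret $\tilde O(K^{1/2}N^{1/3}T^{2/3})$ over a horizon $T$, assuming ordered arms and two continuity conditions with constants $U_1$ and $U_2$. Their later algorithm DART has regret $\tilde O(K\sqrt{KNT})$. We give an algorithm, CMAB-HC, with regret $O(U_1U_2\sqrt{NT})$. This bound has no logarithmic factor and no dependence on $K$ beyond that of $U_1U_2$. Under the assumptions of DART it becomes $O(\sqrt{KNT})$, which closes the gap of $K\sqrt{\log NT}$ left in that work. The algorithm stores $O(N)$ numbers and does not know $U_1$ or $U_2$. We also prove a lower bound that matches up to an absolute constant when $100\le K\le N/2$ and $U_1U_2$ lies between $3\sqrt K$ and a fixed power of $\binom NK$.

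## 1 Introduction

Bundles of products, lists of recommendations and groups of advertisements are often evaluated only as a whole. Such tasks are Combinatorial Multi-Armed Bandit (CMAB) problems with full-bandit feedback: the agent plays $K$ of $N$ arms and observes their joint reward alone. When that reward is non-linear, regression does not recover the individual arms. Treating each subset as a separate arm needs $\binom NK$ memory and gives regret of order $\sqrt{\binom NK T}$.

Agarwal et al. (2021a) showed that an ordering of the arms makes the problem tractable. Their algorithm CMAB-SM uses linear space and has regret $\tilde O(K^{1/2}N^{1/3}T^{2/3})$. The best later guarantee that we know of is $\tilde O(K\sqrt{KNT})$, for DART (Agarwal et al., 2021b). The extended version of that paper records a gap of $K\sqrt{\log 2NT}$ to its lower bound. Both rates treat the continuity constants as fixed. This paper closes the gap and determines the dependence on those constants.

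### 1.1 Our Contributions

1. We propose CMAB-HC (Halve and Check) and bound its regret by $O(U_1U_2\sqrt{NT})$ for all $N,K,T$ (Theorem 1). Our assumptions follow from those of CMAB-SM.
2. Under the assumptions of DART, with bi-Lipschitz constant $U$, the regret is $O(U^2\sqrt{\min\{K,N-K\}\,NT})$ (Corollary 2).
3. We prove a lower bound of $\Omega(\min\{T,U_1U_2\sqrt{NT}\})$ over an exponentially wide range of $U_1U_2$ (Theorem 2). It holds with independent arms and a known reward function.
4. CMAB-HC uses $O(N)$ space and $O(N+KT)$ total time.

### 1.2 Key techniques

Like DART, we score an arm by the rewards of random actions containing it, and we accept or reject arms in phases. Three changes give the optimal rate.

First, when more than half of the undecided arms must be played, we choose the arms to leave out. Score differences then never shrink by more than a constant factor.

Second, we allow some estimates to be wrong in every phase. Deterministic inequalities bound the damage by sums of squared estimation errors, so no union bound over arms is needed.

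Third, we locate the boundary between good and bad arms by repeated halving. Because the reward is non-linear, each halving level measures the arms on a different unknown scale. We combine the levels through an arm's *margin*, the smallest amount by which it clears any cut. The margin is again a valid score, whatever the scales are.

For the lower bound, the reward rises slowly until three quarters of the optimal arms are played, and steeply after that. The slow part carries too little information to lead the agent to the steep part.

### 1.3 Related Work

The closest works are Agarwal et al. (2021a,b). Our scoring subroutine is taken from DART. Wagde and Saha (2025) consider unknown monotone aggregation, but study identification of the best set rather than regret. Chen, Han and Wang (2021) show that adversarial non-linear rewards can force regret of order $\sqrt{N^KT}$ for fixed $K$. Their construction hides one good action, and ours hides a region of good actions.

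For bounded linear rewards, Bubeck, Cesa-Bianchi and Kakade (2012) obtain $O(\sqrt{NT\log\binom NK})$, even against an adversary. Bacchiocchi, Cesari and Colomboni (2026) attain that rate efficiently and with high probability. Ito et al. (2019), following Cohen, Hazan and Koren (2017), prove an $\Omega(\sqrt{KNT})$ lower bound. We borrow the device of removing one good arm at a time from this line of work. For sums of independent arms, Rejwan and Mansour (2020) obtain a sharper bound by using the small variance of the sum. Our result does not subsume theirs.

Several ingredients come from bandits with individual feedback. Successive accepts and rejects are due to Bubeck, Wang and Viswanathan (2013), and Rejwan and Mansour keep accepted arms in every action. Halving with increasing precision is the median elimination of Even-Dar, Mannor and Mansour (2006). Karnin, Koren and Somekh (2013) run it inside each elimination round. Zhou, Chen and Li (2014) measure top-$K$ error in aggregate, and Auer and Ortner (2010) lower the confidence level in later phases.

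### 1.4 Organization

Section 2 states the model, Section 3 the algorithm, and Section 4 the regret bounds. Section 5 lists open questions. Detailed proofs of the lemmas and of the lower bound are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

Let $1\le K<N$. An *action* is a $K$-subset of $[N]$. In round $t$ the agent plays an action $S_t$ and observes a reward in $[0,1]$. Given $S_t=S$, the reward is drawn independently of the past from a fixed distribution with mean $\mu(S)$. The main example is $f((X_i)_{i\in S})$, where $f$ is symmetric and $X_i$ is the unobserved reward of arm $i$. With $\mu^*=\max_S\mu(S)$, the regret is

$$W(T)=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu(S_t)\big).$$

We write $B+i$ for $B\cup\{i\}$ and $u_+$ for $\max\{u,0\}$.

### 2.2 Assumptions

Each arm has an unknown quality $\theta_i\in\mathbb R$. In the main example, $\theta_i=\mathbb E X_i$.

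**Assumption 1 (Ordered arms).** If $i\ne j$, $\theta_i\ge\theta_j$, and $B\subseteq[N]\setminus\{i,j\}$ has size $K-1$, then
$$\theta_i-\theta_j\le U_2\big(\mu(B+i)-\mu(B+j)\big).$$

**Assumption 2 (Continuity).** For all actions $S,S'$ and every bijection $\pi:S\setminus S'\to S'\setminus S$,
$$|\mu(S)-\mu(S')|\le U_1\Big(\sum_{i\in S\setminus S'}(\theta_i-\theta_{\pi(i)})^2\Big)^{1/2}.$$

**Remark 1.** The assumptions of Agarwal et al. (2021a) imply these with the same constants. Independence, stochastic dominance and monotonicity of $f$ give $\mu(B+i)\ge\mu(B+j)$ when $\theta_i\ge\theta_j$. Their Assumption 5 then gives our Assumption 1. Their Assumption 4, applied to the permutation that extends $\pi$ by the identity, gives our Assumption 2.

Put $\kappa=U_1U_2$. Applying both assumptions to a single swap shows that $\kappa\ge1$ unless $\mu$ is constant, so we assume $\kappa\ge1$. In proving the upper bound we rescale $\theta$ so that $U_2=1$ and $U_1=\kappa$.

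**Corollary 1.** For $S,S',\pi$ as above,
$$\mu(S)-\mu(S')\le\kappa\Big(\sum_{i\in S\setminus S'}(\theta_i-\theta_{\pi(i)})_+^2\Big)^{1/2}.\tag{1}$$

*Proof.* Starting from $S$, make the swaps with $\theta_i>\theta_{\pi(i)}$ and apply Assumption 2. By Assumption 1, the remaining swaps do not lower $\mu$. ∎

## 3 Proposed Algorithm

The state of CMAB-HC is a set $A$ of accepted arms and a disjoint set $V$ of undecided arms. A *completion* of the state is an action $S$ with $A\subseteq S\subseteq A\cup V$. Only completions are played.

Suppose there are at least two completions. The next phase has one of two types.

* If $K-|A|\le|V|/2$, it is *direct*. Set $k=K-|A|$, $a(C)=A\cup C$ and $x_i=\theta_i$.
* Otherwise it is *mirrored*. Set $k=|V|-K+|A|$, $a(C)=A\cup(V\setminus C)$ and $x_i=-\theta_i$.

In both cases $1\le k\le|V|/2$. A *choice* is a $k$-subset $C$ of $V$, and $a$ is a bijection from choices to completions. Let $\nu(C)=\mu(a(C))$. Mirroring reverses both the direction of a swap and the sign of the qualities. Hence Assumption 1 and inequality (1) hold for $(\nu,x)$ in place of $(\mu,\theta)$.

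> **Algorithm 1: CMAB-HC$(T,N,K)$**
>
> 1. If $T<N$, play any action throughout. Otherwise set $P=\lfloor\log_4(T/N)\rfloor$, $A=\emptyset$, $V=[N]$.
> 2. For $p=0,\dots,P$, run the following phase, unless only one completion remains.
>    * Determine the type of the phase and $k$. Set
>    $$\epsilon=2^{-p},\qquad L=L_p=8(P-p+1),\qquad w=\epsilon/\sqrt k,\qquad q_r=\lceil(4/3)^rL/w^2\rceil\quad(r\ge0).$$
>    * Run HALVE and CHECK to obtain $\hat C$, $\mathrm{In}$ and $\mathrm{Out}$. Set $\hat S=a(\hat C)$.
>    * Add $\mathrm{In}$ to $A$ if the phase is direct, and add $\mathrm{Out}$ to $A$ if it is mirrored. Remove $\mathrm{In}\cup\mathrm{Out}$ from $V$.
> 3. Play $\hat S$ in all remaining rounds.

The algorithm stops as soon as $T$ rounds have been played. Ties are broken by arm index.

### 3.1 SCORE

SCORE$(D,q)$ takes a pool $D\subseteq V$ with $|D|\ge2k$ and repeats the following $q$ times. Put $D$ in uniformly random order and cut it into $\lceil|D|/k\rceil$ consecutive blocks of size $k$, filling the last block with arms from the start of the order. Play $a(C)$ for each block $C$. Credit each arm with the reward of the first block containing it.

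The *score* of an arm is twice its average credit.

Call a continuous function $\phi:\mathbb R\to\mathbb R$ *expanding* if $\phi(u)-\phi(v)\ge u-v$ whenever $u\ge v$. Such a function has an increasing, 1-Lipschitz inverse on $\mathbb R$. A minimum of finitely many expanding functions is expanding.

**Lemma 1 (Scores preserve gaps).** There is an expanding $\phi$, depending only on the instance, the state and $D$, such that the errors $e_i=|\mathrm{score}_i-\phi(x_i)|$ satisfy
$$\mathbb E e_i^2\le\frac1q,\qquad \mathbb E(e_i-w)_+^2\le\frac4q\,e^{-qw^2/2}\qquad(i\in D).$$

*Proof.* (Outline) A difference of two expected scores is an average of swap effects, multiplied by $2(|D|-k)/(|D|-1)\ge1$. See Appendix A. ∎

### 3.2 HALVE

Start with $V_0=V$. At level $r=0,1,\dots$, compute $\hat s^r=\mathrm{SCORE}(V_r,q_r)$. Let $V_{r+1}$ consist of the $\max\{\lceil|V_r|/2\rceil,2k\}$ arms with the highest scores, and record the *cut*
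$$\tau_r=\min_{i\in V_{r+1}}\hat s^r_i.$$
Stop after the first level $R\ge0$ with $|V_{R+1}|=2k$. The arms of $F=V_{R+1}$ are the *finalists*. HALVE makes no permanent decision.

### 3.3 CHECK

For $r=0,\dots,R$, compute new scores $\check s^r=\mathrm{SCORE}(V_r,q_r)$ from fresh samples. Define the margins
$$M_i=\min_{0\le r\le R}(\check s_i^r-\tau_r)\quad(i\in F),\qquad M_i=0\quad(i\in V\setminus F).$$

Let $\hat C$ be the $k$ finalists with the largest margins, and let $b=\min_{i\in\hat C}M_i$. Let $C'$ be the $k$ finalists with the largest $\check s^0_i$, and let $b'=\min_{i\in C'}\check s_i^0$. Return $\hat C$ together with
$$\mathrm{In}=\{i\in F:M_i>b_++2w\},\qquad \mathrm{Out}=O_1\cup O_2,$$
where
$$O_1=\{i\in V:M_i<b-2w\},\qquad O_2=\{i\in V\setminus F:\check s_i^0<b'-2w\}.$$

Call a choice $C$ *consistent* if $\mathrm{In}\subseteq C\subseteq V\setminus\mathrm{Out}$. The completions of the next state are exactly the actions $a(C)$ with $C$ consistent. The choice $\hat C$ is consistent, so a completion always remains.

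### 3.4 Complexity of CMAB-HC

The pool sizes decrease geometrically, so the pools and scores occupy $O(N)$ space. One repetition in SCORE spends $O(|D|)$ operations on at least $|D|/k$ rounds. The cuts and thresholds are found by linear-time selection. Writing out an action takes $O(K)$ time, since $|A|+|V|\le2K$ in a mirrored phase. The total time is therefore $O(N+KT)$.

## 4 Regret Analysis of the proposed algorithm

### 4.1 Bounds on exploitation regret and exploration time

For the analysis we let all phases finish, even after round $T$. Lemmas 2–4 concern one phase and are conditional on the history before it. Fix a choice $C^*$ of $k$ arms of $V$ with the largest $x_i$. By Assumption 1 it maximizes $\nu$.

Let $n_r=|V_r|$, and let $t_r$ be the number of rounds spent on level $r$ in HALVE and CHECK together. These numbers, and $R$, are determined at the start of the phase.

**Lemma 2 (Exploration time).**
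$$\sum_{r=0}^R t_r\le\frac{36NL}{\epsilon^2},\qquad \sum_{r=0}^R t_r\sqrt{2/n_r}\le\frac{210\sqrt N L}{\epsilon^2}.$$

*Proof.* (Outline) Both sums are geometric because $4/3<\sqrt2$. See Appendix B. ∎

The permanent decisions may exclude $C^*$. The next lemma shows that this costs little.

**Lemma 3 (Loss from permanent decisions).**
$$\mathbb E\Big[\nu(C^*)-\max_{C\text{ consistent}}\nu(C)\Big]\le23\,\kappa\,\epsilon\,e^{-L/4}.$$

*Proof.* (Outline) We turn $C^*$ into a consistent choice by swaps within $C^*\cup F$. A swap can lose quality only if an estimation error exceeds $w$. See Appendix C. ∎

The decisions also leave only nearly optimal choices.

**Lemma 4 (Quality of the remaining choices).** There are non-negative random variables $Y$ and $(g_j)_{j\in V\setminus F}$, determined by the end of the phase, such that every consistent $C$ satisfies
$$\nu(C^*)-\nu(C)\le\kappa Y+\kappa\Big(\sum_{j\in C\setminus F}g_j^2\Big)^{1/2}.$$
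Moreover $\mathbb EY\le65\epsilon$, and $Q=(k\sum_jg_j^2)^{1/2}$ satisfies $\mathbb EQ\le\sqrt N\epsilon$.

*Proof.* (Outline) Up to $O(w)$ and estimation errors, one value $u$ lies above the arms of $C^*\setminus\mathrm{In}$ and below the arms of $V\setminus\mathrm{Out}$. See Appendix D. ∎

Let $\mu_p$ be the largest mean of a completion at the start of phase $p$, and let $\mu_{P+1}$ be the same quantity for the final state. Then $\mu^*=\mu_0\ge\dots\ge\mu_{P+1}$. Skipped phases contain no rounds.

**Lemma 5 (Exploration regret).** For $0\le p<P$,
$$\mathbb E\sum_{t\in\text{phase }p+1}\big(\mu_p-\mu(S_t)\big)\le5100\,\kappa NL_{p+1}2^{p+1}.$$

*Proof.* (Outline) Poorly estimated arms can survive phase $p$, but each is played rarely while the pool is large. We combine this fact with Lemmas 2 and 4. See Appendix E. ∎

### 4.2 Main Result

**Theorem 1.** Under Assumptions 1 and 2, for all $1\le K<N$ and $T\ge1$, CMAB-HC satisfies
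$$W(T)\le c_1\,U_1U_2\sqrt{NT},$$
where $c_1$ is an absolute constant. One may take $c_1=2\cdot10^5$, a value we have not optimized.

*Proof.* (Outline) Exploration costs grow geometrically with $p$, and so do our bounds on the losses from permanent decisions. Both sums are governed by the last phase, where $L_p$ is a constant.

(Detailed Steps) If $T<N$, then $W(T)\le T\le\sqrt{NT}$. Otherwise $2^P\le\sqrt{T/N}<2^{P+1}$.

Let $\Delta=\mu_0-\mu_{P+1}$. By Lemma 3,
$$\mathbb E\Delta\le23\kappa\sum_{p=0}^P2^{-p}e^{-2(P-p+1)}\le\frac{23e^{-2}}{1-2e^{-2}}\,\kappa2^{-P}\le5\kappa2^{-P}.$$

Phase 0 has regret at most $36NL_0$, by Lemma 2. A round $t$ of phase $p+1$ has regret at most $\Delta+(\mu_p-\mu(S_t))$. The second term is non-negative, so including rounds after $T$ only increases its sum.

A round of Step 3 has regret at most $\Delta+(\mu_P-\mu(\hat S))$. If phase $P$ is skipped, $\hat S$ is the only completion and the second term is zero. Otherwise Lemma 4, with $\hat C\subseteq F$, bounds its expectation by $65\kappa2^{-P}$.

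Adding these contributions and using Lemma 5,
$$W(T)\le5100\,\kappa N\sum_{p=0}^PL_p2^p+70\,\kappa T2^{-P}.$$
Finally, $\sum_pL_p2^p\le8\cdot2^P\sum_{j\ge0}(j+1)2^{-j}=32\cdot2^P$. Hence $W(T)\le(163200+140)\,\kappa\sqrt{NT}$. ∎

### 4.3 Handling an unknown time horizon

If $T$ is unknown, restart the algorithm with horizons $1,2,4,\dots$. The regret is at most
$$c_1\kappa\sqrt N\sum_{l:\,2^l\le T}2^{l/2}\le4c_1\kappa\sqrt{NT}.$$

### 4.4 Comparison with CMAB-SM and DART

DART assumes that better arms give better actions, together with a bi-Lipschitz condition in the $\ell_1$ norm. For $\theta_i\ge\theta_j$ these imply
$$U^{-1}(\theta_i-\theta_j)\le\mu(B+i)-\mu(B+j)\le U(\theta_i-\theta_j).\tag{2}$$

**Corollary 2.** Under (2), CMAB-HC satisfies $W(T)\le c_1U^2\sqrt{\min\{K,N-K\}\,NT}$.

*Proof.* Assumption 1 holds with $U_2=U$. Two actions differ by at most $\min\{K,N-K\}$ swaps. By the Cauchy–Schwarz inequality, Assumption 2 holds with $U_1=U\sqrt{\min\{K,N-K\}}$. ∎

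| Assumptions | Earlier bound | CMAB-HC |
|---|---|---|
| CMAB-SM, with $U=\max\{U_1,U_2\}$ | $O\big(U^3K^{1/2}(N\log NT)^{1/3}T^{2/3}\big)$ | $O(U^2\sqrt{NT})$ |
| DART, with $U$ treated as fixed | $\tilde O(K\sqrt{KNT})$ | $O(\sqrt{\min\{K,N-K\}NT})$ |

In all of these bounds the continuity constants may themselves depend on $K$. For example, the average of $K$ possibly correlated arms has $U_1=K^{-1/2}$ and $U_2=K$. Theorem 1 then gives $O(\sqrt{KNT})$, with only an absolute constant hidden.

### 4.5 Discussion of the $O(U_1U_2\sqrt{NT})$ regret bound

The known lower bounds for linear rewards correspond to $\kappa$ of order $\sqrt K$. They do not show whether stronger non-linearity must increase the regret. It must, and in direct proportion to $\kappa$.

**Theorem 2.** There is an absolute constant $c_2>0$ with the following property. Let $K\ge100$, $N\ge2K$, $T\ge1$ and
$$3\sqrt K\le\kappa\le3\sqrt K\,\lfloor N/K\rfloor^{K/48}.$$
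For every algorithm, some instance satisfying Assumptions 1 and 2 with $U_1U_2=\kappa$ has
$$W(T)\ge c_2\min\{T,\kappa\sqrt{NT}\}.$$
The arms of the instance are independent and strictly ordered by first-order stochastic dominance, with $\theta_i=\mathbb EX_i$. Its reward function $f$ is symmetric and non-decreasing, and may be revealed to the algorithm.

*Proof.* (Outline) We hide one good arm in each of $K$ groups. If the steep part of the reward is removed, the history carries little information about the good arms. Fano's inequality then shows that the steep region is rarely visited, so restoring it barely changes the history. See Appendix F. ∎

Some upper limit on $\kappa$ is necessary. Treating the actions as separate arms gives regret $O(\sqrt{\binom NKT})$ for every $\kappa$ (Audibert and Bubeck, 2009).

## 5 Conclusions and Future Work

CMAB-HC has regret $O(U_1U_2\sqrt{NT})$ in linear space. In the range of Theorem 2, the minimax regret under Assumptions 1 and 2 is therefore $\Theta(\min\{T,U_1U_2\sqrt{NT}\})$.

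We have not determined the minimax regret outside that range. Our hard instances also use a non-decreasing $f$, so Theorem 2 does not cover the narrower class in which $f$ is strictly increasing. The results are theoretical, and a practical version of the algorithm would need smaller constants and an empirical study.

## Appendix A: Fundamental Lemmas

We use two inequalities of Hoeffding (1963). Let $\bar X$ be the average of $q$ independent variables in $[0,1]$, with $\mathbb E\bar X=m$. Then
$$\Pr(|\bar X-m|\ge u)\le2e^{-2qu^2}\quad(u\ge0),\qquad \Pr(\bar X\ge u)\le e^{-q\,\mathrm{kl}(u,m)}\quad(m\le u\le1),$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

**Proof of Lemma 1.** Let $m=|D|$. The block credited to arm $i$ is uniform among the $k$-subsets of $D$ containing $i$. Let $s_i$ be the expected score of $i$. In $s_i-s_j$, the subsets containing both arms cancel. For $x_i\ge x_j$ this gives
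$$s_i-s_j=2\,\frac{m-k}{m-1}\,\mathbb E_B\big[\nu(B+i)-\nu(B+j)\big]\ge x_i-x_j,$$
where $B$ is a uniform $(k-1)$-subset of $D\setminus\{i,j\}$. The inequality uses Assumption 1 and $m\ge2k$. In particular, $x_i=x_j$ implies $s_i=s_j$. Interpolate the points $(x_i,s_i)$ linearly and extend with slope 1 to obtain an expanding $\phi$.

A score is an average of $q$ independent variables in $[0,2]$. Thus $\mathbb Ee_i^2\le1/q$ and $\Pr(e_i\ge u)\le2e^{-qu^2/2}$. Therefore
$$\mathbb E(e_i-w)_+^2\le\int_0^\infty4u\,e^{-q(w+u)^2/2}\,du\le\frac4q\,e^{-qw^2/2}.\qquad∎$$

**Notation for one phase.** Let $\phi_r$ be the function of Lemma 1 for the pool $V_r$. It is the same in HALVE and CHECK. For $i\in V_r$ put
$$\hat e_i^r=|\hat s_i^r-\phi_r(x_i)|,\qquad \check e_i^r=|\check s_i^r-\phi_r(x_i)|.$$
The function $\psi=\min_r(\phi_r-\tau_r)$ is expanding.

Let $Z=F\cup C^*$, so that $|Z|\le3k$. For $i\in F$, set $\xi_i=\max_r\check e_i^r$. For $i\in C^*\setminus F$, let $r$ be the level with $i\in V_r\setminus V_{r+1}$, and set $\xi_i=\max\{\hat e_i^r,\check e_i^0\}$.

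**Lemma 6.** For every $i\in Z$ we have $\check e_i^0\le\xi_i$. Moreover,
$$\psi(x_i)\le M_i+\xi_i\quad(i\in Z),\qquad \psi(x_i)\ge M_i-\xi_i\quad(i\in F),\tag{3}$$
and
$$\mathbb E\sum_{i\in Z}\xi_i^2\le16\epsilon^2,\qquad \mathbb E\sum_{i\in Z}(\xi_i-w)_+^2\le64\epsilon^2e^{-L/2}.\tag{4}$$

*Proof.* The first claim holds by definition. For $i\in F$, the quantities $M_i$ and $\psi(x_i)$ are minima whose corresponding terms differ by at most $\xi_i$. If $i\in C^*\setminus F$ is dropped at level $r$, then $\hat s_i^r\le\tau_r$. So $\psi(x_i)\le\phi_r(x_i)-\tau_r\le\hat e_i^r$, while $M_i=0$. This proves (3).

Let $H(u)$ be either $u^2$ or $(u-w)_+^2$. Then
$$\sum_{i\in Z}H(\xi_i)\le\sum_{r=0}^R\Big(\sum_{i\in C^*\cap V_r}H(\hat e_i^r)+\sum_{i\in Z\cap V_r}H(\check e_i^r)\Big).$$
Each level contributes at most $4k$ terms. Each index set is determined before the corresponding call to SCORE; this is why CHECK uses fresh samples. Lemma 1 therefore applies conditionally to every term. Now (4) follows from $\sum_r1/q_r\le4w^2$, $q_rw^2\ge L$ and $kw^2=\epsilon^2$. ∎

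## Appendix B: Proof of Lemma 2

For $r\le R$ we have $n_r=\lceil|V|/2^r\rceil\ge2k\ge2$, so $n_r\le2N/2^r$. Also $\lceil n_r/k\rceil\le3n_r/(2k)$ and $q_r\le2(4/3)^rLk/\epsilon^2$. Hence
$$t_r=2q_r\lceil n_r/k\rceil\le6L\epsilon^{-2}(4/3)^rn_r.$$
The first sum is at most $12NL\epsilon^{-2}\sum_{r\ge0}(2/3)^r=36NL\epsilon^{-2}$. The second is at most $12\sqrt NL\epsilon^{-2}\sum_{r\ge0}(2\sqrt2/3)^r\le210\sqrt NL\epsilon^{-2}$. ∎

## Appendix C: Proof of Lemma 3

Let $\Xi^2=\sum_{i\in Z}(\xi_i-w)_+^2$. Call the replacement of $i\in Z$ by $j\in Z$ *certified* if
$$\phi(x_i)-\phi(x_j)\le\xi_i+\xi_j-2w$$
for some expanding $\phi$. In that case $(x_i-x_j)_+\le(\xi_i-w)_++(\xi_j-w)_+$. By (1), any family of disjoint certified replacements lowers $\nu$ by at most $\sqrt2\kappa\Xi$. We reach a consistent choice from $C^*$ using two such families.

*Removing $O_2$.* Since $O_2\cap C'=\emptyset$, we have $|C^*\cap O_2|\le|C^*\setminus C'|=|C'\setminus C^*|$. Replace each $i\in C^*\cap O_2$ by a distinct $j\in C'\setminus C^*$. We have $\check s_j^0\ge b'>\check s_i^0+2w$, so $\phi_0$ certifies the replacement. The resulting choice $C_1$ lies in $Z$ and avoids $O_2$.

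*Removing $O_1$ and inserting $\mathrm{In}$.* Pair the arms $i\in C_1\setminus\hat C$ arbitrarily with the arms $j\in\hat C\setminus C_1$. Replace $i$ by $j$ whenever $i\in O_1$ or $j\in\mathrm{In}$.

* If $i\in O_1$, then $M_j\ge b>M_i+2w$.
* If $j\in\mathrm{In}$, then $M_j>b_++2w\ge M_i+2w$, because every arm outside $\hat C$ has margin at most $b_+$.

Since $i\in Z$ and $j\in F$, inequality (3) shows that $\psi$ certifies these replacements.

Call the resulting choice $C_2$. Recall that $\hat C$ contains $\mathrm{In}$ and avoids $\mathrm{Out}$. It follows that $C_2$ contains $\mathrm{In}$ and avoids both $O_1$ and $O_2$, so it is consistent. We have $\nu(C^*)-\nu(C_2)\le2\sqrt2\kappa\Xi$, and (4) gives $\mathbb E\Xi\le8\epsilon e^{-L/4}$. Finally, $16\sqrt2<23$. ∎

## Appendix D: Proof of Lemma 4

We translate the thresholds to the scale of the qualities:
$$y=\psi^{-1}(0)=\max_r\phi_r^{-1}(\tau_r),\qquad z=\psi^{-1}(b),\qquad z'=\phi_0^{-1}(b'),\qquad u=\psi^{-1}(b_+)=\max\{y,z\}.$$

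**Step 1: on average, the finalists are not far below $y$.** Define
$$\Psi(D)=\frac1{|D|}\sum_{i\in D}(y-x_i)_+,\qquad \bar e_r=\frac1{n_r}\sum_{i\in V_r}\hat e_i^r.$$
Fix a level $r$. Let $\tilde x_i=\phi_r^{-1}(\hat s_i^r)$, so that $|\tilde x_i-x_i|\le\hat e_i^r$. Define $\tilde\Psi$ like $\Psi$, with $\tilde x$ in place of $x$.

The set $V_{r+1}$ consists of the arms with the largest $\tilde x_i$, and it contains at least half of $V_r$. Therefore
$$\Psi(V_{r+1})\le\tilde\Psi(V_{r+1})+2\bar e_r\le\tilde\Psi(V_r)+2\bar e_r\le\Psi(V_r)+3\bar e_r.$$
At a level with $\phi_r^{-1}(\tau_r)=y$ we have $\tilde\Psi(V_{r+1})=0$. Iterating from that level gives $\Psi(F)\le3\sum_r\bar e_r$.

**Step 2: $z$ and $z'$ are not far below $y$.** Each of the $k$ arms $i\in F\setminus\hat C$ has $M_i\le b$. By (3), $x_i\le z+\xi_i$, so $y-z\le(y-x_i)_++\xi_i$. Averaging over these arms gives
$$y-z\le2\Psi(F)+\frac1k\sum_{i\in F}\xi_i.$$
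The same argument with $F\setminus C'$ and $\phi_0$ bounds $y-z'$. Hence
$$\max\{y-z,\;y-z'\}\le\Gamma:=6\sum_r\bar e_r+\frac1k\sum_{i\in F}\xi_i.\tag{5}$$

Lemma 1 gives $\mathbb E\sum_r\bar e_r\le w\sum_r(3/4)^{r/2}\le7.5w$. By (4) and the Cauchy–Schwarz inequality, the last term of $\Gamma$ has expectation at most $4\sqrt2w$. So $\mathbb E\Gamma\le51w$.

**Step 3: comparison with $u$.** Let $C$ be consistent, and put $g_j=\check e_j^0$ for $j\in V\setminus F$.

* If $i\in C^*\setminus C$, then $i\notin\mathrm{In}$, so $M_i\le b_++2w$. By (3),
$$x_i\le u+2w+\xi_i.$$
* If $j\in C\cap F$, then $j\notin O_1$, so $M_j\ge b-2w$. By (3) and (5),
$$x_j\ge z-2w-\xi_j\ge u-\Gamma-2w-\xi_j.$$
* If $j\in C\setminus F$, then $M_j=0$ and $j\notin O_1$. This forces $b\le2w$, and so $u\le y+2w$. Since also $j\notin O_2$, inequality (5) gives
$$x_j\ge z'-2w-g_j\ge u-\Gamma-4w-g_j.$$

Pair $C^*\setminus C$ with $C\setminus C^*$ arbitrarily. There are at most $k$ pairs $(i,j)$. Each satisfies $x_i-x_j\le6w+\Gamma+\xi_i+\zeta_j$, where $\zeta_j=\xi_j$ for $j\in F$ and $\zeta_j=g_j$ otherwise. By (1) and Minkowski's inequality, the claimed bound holds with
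$$Y=\sqrt k\,(6w+\Gamma)+2\Big(\sum_{i\in Z}\xi_i^2\Big)^{1/2}.$$
We have $\mathbb EY\le(6+51+8)\epsilon=65\epsilon$. Finally, $\mathbb EQ^2\le k|V|/q_0\le N\epsilon^2$. ∎

## Appendix E: Proof of Lemma 5

Condition on the history up to the end of phase $p$, and suppose that phase $p+1$ is run. The symbols $k,a,F,Y,Q,g_j$ refer to phase $p$. The symbols $V',n_r',t_r'$ refer to phase $p+1$.

Each action of phase $p+1$ equals $a(C_t)$ for a consistent choice $C_t$. Since $\mathrm{In}\subseteq F$, we have $C_t\setminus F\subseteq V'$. We claim that, in any given round at level $r$,
$$\Pr(j\in C_t)\le2k/n_r'\qquad(j\in V').$$

If the two phases have the same type, $C_t\cap V'$ is the block being played. Given the pool, it is a uniform subset of at most $k$ of the pool's $n_r'$ arms, and the claim follows.

If the types differ, $C_t\cap V'$ is the complement of that block in $V'$. It then contains at least half of $V'$. So $n_r'\le|V'|\le2k$, and the claim is trivial.

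By Lemma 4 and Jensen's inequality, the conditional expectation of $\mu_p-\mu(S_t)$ is at most $\kappa(Y+Q\sqrt{2/n_r'})$. By Lemma 2, the sum over phase $p+1$ is at most
$$\kappa L_{p+1}4^{p+1}\big(36NY+210\sqrt NQ\big).$$
This bound also holds if phase $p+1$ is skipped. Taking expectations gives
$$\kappa L_{p+1}4^{p+1}(36\cdot65+210)N2^{-p}=5100\,\kappa NL_{p+1}2^{p+1}.\qquad∎$$

## Appendix F: Proof of Theorem 2

The notation of this appendix is independent of the algorithm's. Set
$$n=\lfloor N/K\rfloor,\qquad \rho=\frac{\kappa}{3\sqrt K}\in[1,n^{K/48}],\qquad h_0=\lceil3K/4\rceil,$$
$$\eta=\frac1{800},\qquad \delta=\min\Big\{\sqrt{\frac{\eta^3n}{3T}},\ \frac1{2\rho K}\Big\}.$$

### F.1 The instances

Let $d(h)=\delta$ for $h<h_0$ and $d(h)=\rho\delta$ for $h\ge h_0$. Define decreasing thresholds
$$\gamma(h)=\frac1K\Big(1-\sum_{l=0}^{h-1}d(l)\Big)\in\Big[\frac1{2K},\frac1K\Big],\qquad 0\le h\le K.$$

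Each arm is *good* or *bad*. In each round, arm $i$ draws an independent uniform $\omega_i\in[0,1]$. If $\omega_i\le1/K$, the arm is *low* and $X_i=\omega_i$. Otherwise $X_i=1$ for a good arm and $X_i=1/2$ for a bad arm. The reward function is
$$f(x)=\mathbf 1\Big\{\min_lx_l>\gamma\big(\#\{l:x_l=1\}\big)\Big\}.$$
It is symmetric and non-decreasing.

Let $G(h)$ be the mean reward of an action with $h$ good arms. The reward is 1 if no arm is low, and it is 0 if some $\omega_l\le1/(2K)$. So $G(h)\in[1/3,3/4]$. We claim that
$$\tfrac13\,d\big((h-1)_+\big)\le G(h+1)-G(h)\le d(h)\qquad(0\le h<K).\tag{6}$$

To see this, turn one bad arm $i$ of the action into a good arm, keeping $\omega$ fixed. For each other arm $l$ of the action, let $J_l\le h$ count the arms outside $\{i,l\}$ with value 1. It is independent of $\omega_l$. Let $E_l$ be the event $\gamma(J_l+1)<\omega_l\le\gamma(J_l)$, which has probability at most $d(h)/K$.

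If the reward changes, then $E_l$ holds for an arm $l$ attaining the minimum. This gives the upper bound in (6). Conversely, the reward changes if $E_l$ holds and no other arm is low. These $K-1$ events are disjoint, and $J_l\ge(h-1)_+$ on each of them. Their total probability is at least $(1-1/K)^Kd((h-1)_+)$, which gives the lower bound.

The means of good and bad arms differ by $\alpha=(1-1/K)/2$. By (6), Assumptions 1 and 2 hold with
$$U_2=3\alpha/\delta,\qquad U_1=\sqrt K\rho\delta/\alpha,\qquad U_1U_2=\kappa.$$

Fix disjoint groups $D_1,\dots,D_K$ of $n$ arms each. Draw $v=(v_1,\dots,v_K)$ uniformly from $\prod_jD_j$. The arms $v_j$ are good, and all other arms are bad. With $h_v(S)=|S\cap\{v_1,\dots,v_K\}|$, the rewards are Bernoulli with mean $G(h_v(S))$.

We also use the *flattened* instance, which has Bernoulli rewards with mean $G(\min\{h_v(S),h_0\})$. Let $\mathbb P_v$ and $\bar{\mathbb P}_v$ be the laws of the history $H$ in the original and flattened instances. Let $\mathbb P$ and $\bar{\mathbb P}$ be the corresponding joint laws of $(v,H)$.

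### F.2 A comparison lemma

**Lemma 7.** Let $\mathbb Q,\mathbb Q'$ be the history laws of one algorithm under Bernoulli rewards with means $m(S),m'(S)\in[1/4,3/4]$. Fix costs $c(S)\ge0$ and a budget $\beta\ge0$. Let $\mathcal T$ be the set of rounds $t\le T$ with $\sum_{s\le t}c(S_s)\le\beta$. Then
$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb Q(T\notin\mathcal T)+\Big(3\,\mathbb E_{\mathbb Q'}\sum_{t\in\mathcal T}\big(m(S_t)-m'(S_t)\big)^2\Big)^{1/2}.$$

*Proof.* Let $\mathbb Q''$ draw rewards using $m$ in the rounds of $\mathcal T$ and using $m'$ afterwards. It agrees with $\mathbb Q$ on histories with $T\in\mathcal T$, so $\mathrm{TV}(\mathbb Q,\mathbb Q'')\le\mathbb Q(T\notin\mathcal T)$. The chain rule gives
$$\mathrm{KL}(\mathbb Q'\|\mathbb Q'')=\mathbb E_{\mathbb Q'}\sum_{t\in\mathcal T}\mathrm{kl}\big(m'(S_t),m(S_t)\big).$$
Now use $\mathrm{kl}(m',m)\le\frac{16}3(m-m')^2$ and Pinsker's inequality. ∎

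### F.3 The regret bound

**Step 1: the flattened instance reveals little.** Let $\bar{\mathbb P}_{v,j}$ be the history law in the flattened instance when $v_j$ is made bad. It does not depend on $v_j$. By (6), this change alters the mean of $S$ by at most $\delta\,\mathbf 1\{v_j\in S\}$.

Apply Lemma 7 with $\mathbb Q=\bar{\mathbb P}_v$, $\mathbb Q'=\bar{\mathbb P}_{v,j}$, $c(S)=|S\cap D_j|$ and $\beta=T/\eta$. Averaging over $v$ and using Jensen's inequality,
$$\sigma_j:=\mathbb E_v\mathrm{TV}(\bar{\mathbb P}_v,\bar{\mathbb P}_{v,j})\le\bar{\mathbb P}\Big(\sum_t|S_t\cap D_j|>\frac T\eta\Big)+\sqrt{\frac{3\delta^2T}{\eta n}}.$$
The last term is at most $\eta$. At most $\eta K$ groups can exceed the budget in any history. Hence $\sum_j\sigma_j\le2\eta K$.

Let $\pi$ be the conditional law of $v_j$ given $(v_{-j},H)$ under $\bar{\mathbb P}$, and let $\pi_0$ be uniform on $D_j$. The law $\bar{\mathbb P}$ is within total variation $\sigma_j$ of a law under which $v_j$ is uniform and independent of $(v_{-j},H)$. The triangle inequality then gives $\mathbb E\,\mathrm{TV}(\pi,\pi_0)\le2\sigma_j$.

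By convexity, $s\log s\le2(s-1)_+\log n$ for $s\in[0,n]$. It follows that $\mathrm{KL}(\pi\|\pi_0)\le2\,\mathrm{TV}(\pi,\pi_0)\log n$. Since the $v_j$ are independent, the mutual information under $\bar{\mathbb P}$ satisfies
$$I(v;H)\le\sum_jI(v_j;v_{-j},H)\le4\sum_j\sigma_j\log n\le8\eta K\log n.$$

**Step 2: the steep region is rarely visited.** Fix an action $S$. Over the draw of $v$, the count $h_v(S)$ is a sum of $K$ independent Bernoulli variables with average mean at most $1/n$. Hoeffding's inequality gives
$$\Pr\big(h_v(S)>h_0\big)\le e^{-K\,\mathrm{kl}(3/4,1/n)}\le n^{-K/6}.$$
For the last step, $\mathrm{kl}(3/4,1/2)>0.13>\frac16\log2$. For $n\ge3$ we have $\mathrm{kl}(3/4,1/n)\ge\frac34\log n-0.57\ge\frac16\log n$.

Let $\mathcal E$ be the event that $h_v(S_t)>h_0$ in more than $Tn^{-K/12}$ rounds. If $v$ and $H$ were independent, Markov's inequality would bound its probability by $n^{-K/12}$. Data processing and the inequality $\mathrm{kl}(s,s')\ge s\log(1/s')-\log2$ therefore give
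$$\bar{\mathbb P}(\mathcal E)\le\frac{I(v;H)+\log2}{(K/12)\log n}\le96\eta+\frac{12}K\le0.24.$$

**Step 3: restoring the steep region.** The original and flattened means differ only when $h_v(S)>h_0$, and then by at most $\rho\delta K$. Apply Lemma 7 with $\mathbb Q=\bar{\mathbb P}_v$, $\mathbb Q'=\mathbb P_v$, $c(S)=\mathbf 1\{h_v(S)>h_0\}$ and $\beta=Tn^{-K/12}$. Since $K\ge100$ and $n\ge2$, the square-root term is at most
$$\big(3\rho^2\delta^2K^2Tn^{-K/12}\big)^{1/2}\le\big(\eta^3K^2n^{1-K/24}\big)^{1/2}\le0.01.$$
Averaging over $v$ gives $\mathbb P(\mathcal E)\le2\bar{\mathbb P}(\mathcal E)+0.01<1/2$.

**Step 4: regret.** Outside $\mathcal E$, at least $T/2$ rounds have $h_v(S_t)\le h_0$. By (6), each such round has regret at least
$$G(K)-G(h_0)\ge\frac{(K-1-h_0)\rho\delta}{3}\ge\frac{K\rho\delta}{15}.$$
So some $v$ has $W(T)\ge TK\rho\delta/60$. Since $n\ge N/(2K)$, this is at least an absolute constant times $\min\{T,\kappa\sqrt{NT}\}$.

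**Step 5: strict dominance.** Let arm $i$ act as a good arm with probability $\lambda_i$, independently across arms and rounds. Choose the $\lambda_i$ distinct, close to 1 for the arms of $v$ and close to 0 for the others. The arms are now strictly ordered by stochastic dominance.

The mean reward of an action is a symmetric multi-affine function of its $\lambda_i$. Its partial derivatives are averages of increments of $G$, so they lie in $[\delta/3,\rho\delta]$. Both assumptions therefore hold with the same $U_1$ and $U_2$. The rewards are Bernoulli and $T$ is finite, so the regret is continuous in $\lambda$. A small enough perturbation keeps at least half of the lower bound. ∎
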